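# A complexity dichotomy for mixed-integer network flow with fractional supplies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum cost network flow when some arcs must carry integer flow, the other arcs are continuous, and the supplies may be fractional. We classify the problem by the graph that the continuous arcs form. For every minor-closed class of such graphs, the problem is solvable in polynomial time if a bounded number of edge deletions destroys all cycles of length at least four, and it is NP-hard otherwise. When the supplies and capacities have a fixed common denominator, we solve a larger family of classes in polynomial time. Every minor-closed class outside that family is, already for half-integral supplies, NP-hard or at least as hard as minimum cost exact bipartite matching.

*Keywords:* Network flow, Mixed-integer programming, Fractional supplies, Graph minors, Discrete convexity

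## 1. Introduction

The subject of this paper is the *mixed-integer minimum cost network flow* problem (MI-MCNF), in which integrality is required on a specified subset of the arcs. With integer data this requirement is harmless, by total unimodularity. With fractional supplies it is not: Conforti, Di Summa, Eisenbrand and Wolsey [4] proved that feasibility is NP-complete even when the supplies are half-integral.

Hochbaum, Levin and Rao [7], motivated by covariate balancing, studied integer flows that are allowed to miss their fractional supplies. They showed that penalizing the total imbalance gives a polynomial problem (FS-MCNF), whereas bounding it gives an NP-hard one (BI-MCNF). Both are instances of MI-MCNF. The continuous arcs form a star in the first, and a complete bipartite graph $K_{2,n}$ plus an edge in the second. One additional node therefore changes the complexity. This leads to the question answered here: which arrangements of continuous arcs keep network flow tractable, when the integer arcs are arbitrary?

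Mixed-integer problems over the *transpose* of a node-arc incidence matrix were also studied in [4], and Zambelli [16] recently gave a strongly polynomial algorithm for them. For flows themselves we know of no earlier classification. The closest positive results concern BI-MCNF. It is polynomial when the number of fractional supplies is fixed [7], and Shioura [14] treats a more general problem with an $\ell_1$ constraint around an integer center.

Formally, the input is a directed network $(V,A)$, with parallel arcs allowed, and a set $A_I\subseteq A$ of *integer arcs*. The other arcs are *continuous*. All data are finite and rational. Writing $\partial x(v)$ for outflow minus inflow at $v$, the problem is

$$
\begin{array}{lll}
\text{(MI-MCNF)}\quad \min & \sum_{a\in A}c_ax_a\\
\text{subject to} & \partial x(v)=b(v) & \forall v\in V\\
& l_a\le x_a\le u_a & \forall a\in A\\
& x_a \text{ integer} & \forall a\in A_I .
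\end{array}
$$

The *continuous graph* $H$ is the simple undirected graph underlying the continuous arcs, without isolated vertices. An instance has *denominator* $D$ if all supplies and bounds are multiples of $1/D$. The costs are unrestricted and encoded in binary.

Call a cycle *long* if it has at least four vertices. Let $\delta(H)$ be the least number of edges whose deletion from $H$ leaves no long cycle. For example, a cycle with a triangle erected on each of its edges has $\delta\le2$. Four families of graphs govern the classification:

- $tC_4$, the disjoint union of $t$ four-cycles;
- $W_t$, the *windmill* of $t$ four-cycles that share one vertex and are otherwise disjoint;
- $K_{2,t}$, two vertices joined by $t$ internally disjoint paths of two edges;
- $\Theta_t$, two vertices joined by $t$ internally disjoint paths of three edges.

Our main result (Theorem 4.3) concerns any minor-closed class $\mathcal H$ of continuous graphs. MI-MCNF is polynomial on $\mathcal H$ if $\delta$ is bounded on $\mathcal H$, and NP-hard otherwise. The exponent of the algorithm is linear in $\delta$, which is best possible up to a constant factor under the Exponential Time Hypothesis (ETH). Theorem 5.3 treats fixed denominators. The two theorems give the following table, in which the first applicable row is to be used.

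| The class $\mathcal H$ contains | Arbitrary denominator | Fixed denominator $D$ |
|---|---|---|
| every $tC_4$, or every $W_t$ | NP-hard | NP-hard for $D=2$ |
| every $\Theta_t$ | NP-hard | for $D=2$, at least as hard as minimum cost exact bipartite matching |
| every $K_{2,t}$ | NP-hard | polynomial |
| none of these families entirely | polynomial | polynomial |

In particular, BI-MCNF is polynomial for every fixed denominator, however many supplies are fractional. The last entry of the second row is only a lower bound, and we do not settle that case.

**Paper overview.** Subsection 1.1 places the problems of [7] in this framework. Section 2 gives the algorithm and Section 3 the hardness results. Section 4 shows that together they cover all minor-closed classes. Section 5 deals with fixed denominators.

**Notation.** We let $m=|A|$, let $N$ be the input length, and let $\chi_i$ be the $i$-th unit vector. A *block* of a graph is a bridge or a maximal 2-connected subgraph. A block is *large* if it has at least four vertices, which holds exactly when it contains a long cycle. A *unit arc* has bounds $0$ and $1$. The bounds of integer arcs are assumed to be integers.

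### 1.1. The imbalance problems as mixed-integer flows

In [7] all original arcs are integer, and node $v$ may have a deficit $d_v\ge0$ and an excess $e_v\ge0$ with $\partial x(v)+d_v-e_v=b(v)$. For FS-MCNF, add a node $s$ of supply $-b(V)$. Regard $d_v$ and $e_v$ as flows on continuous arcs $(v,s)$ and $(s,v)$, with sufficiently large capacities and with the penalties as costs. The continuous graph is a star.

BI-MCNF instead requires $\sum_v(d_v+e_v)\le\Gamma$. Since $\sum_v(d_v-e_v)=b(V)$, this says that $\sum_v e_v\le(\Gamma-b(V))/2$. Add a second node $s'$ of supply zero, let $e_v$ flow on $(s',v)$, and add a continuous arc $(s,s')$ of capacity $(\Gamma-b(V))/2$. The continuous graph is $K_{2,|V|}$ together with the edge $ss'$.

## 2. Solving MI-MCNF in polynomial time for bounded $\delta$

Orient each edge $e$ of $H$ arbitrarily. Let $\varphi_e(z_e)$ be the least cost of sending a net amount $z_e$ over the continuous arcs joining its ends. This is a convex piecewise linear function on a closed interval. Its *breakpoints*, among which we count the ends of the interval, are found by sorting the arcs by cost. There are at most $2m$ breakpoints over all edges.

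**Lemma 2.1.** *A feasible instance has an optimal solution in which the edges $e$ with $z_e$ not at a breakpoint form a forest.*

**Proof.** If such edges contain a cycle, the cost is locally linear when flow is pushed around it. Push in a direction that does not increase the cost until an edge reaches a breakpoint, and repeat. The integer arcs are not affected. □

Let $B$ be a block of $H$ and $v$ a vertex of $B$. Let $\xi_{B,v}$ be the net outflow of $v$ on the edges of $B$. Let $S_{B,v}$ be the vertex set of the component that contains $v$ after the edges of $B$ are deleted from $H$.

**Lemma 2.2.** *In every feasible solution, $\xi_{B,v}-b(S_{B,v})$ is an integer.*

**Proof.** The set $S_{B,v}$ contains no other vertex of $B$, so the edges of $H$ leaving it are the edges of $B$ at $v$. Sum the balance constraints over $S_{B,v}$. The integer arcs contribute an integer. □

### 2.1. Continuous graphs without long cycles

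By Lemma 2.2, the outflow vector of a block ranges over a known translate of the integer lattice. We show that, for an edge or a triangle, the cost is discretely convex on every such translate.

A function $f:\mathbb Z^U\to\mathbb R\cup\{+\infty\}$ with nonempty domain is *M-convex* [11] if the following holds. For all $y,y'$ in its domain and every $i$ with $y_i>y'_i$, there is a $j$ with $y_j<y'_j$ such that

$$f(y-\chi_i+\chi_j)+f(y'+\chi_i-\chi_j)\le f(y)+f(y'). \tag{2.1}$$

We use the following result on *M-convex submodular flow* [8,9,11]. Consider a network on node set $U$ with integer bounds and costs. Let $f$ be an integer-valued M-convex function with bounded domain, given by an evaluation oracle and a point of its domain. Then one can find an integer flow within the bounds that minimizes $c^\top x+f(\partial x)$, or determine that none has finite value. The time is polynomial in the size of the network and in the bit lengths of the points and values of $f$.

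For a block $B$ and a rational vector $\beta$ on its vertices with sum zero, define for integer vectors $y$

$$f_B(y)=\min\Big\{\sum_{e\in B}\varphi_e(z_e):\ \partial z=\beta+y\Big\}.$$

The next proof follows the usual argument that flow costs are M-convex [11]. The additional point is that on three vertices a whole unit can always be exchanged, although the paths carrying it are fractional.

**Lemma 2.3.** *If $B$ has at most three vertices and $f_B$ has nonempty domain, then $f_B$ is M-convex.*

**Proof.** Let $z,z'$ attain $f_B(y),f_B(y')$. Put $d=y-y'$, let $d_i>0$, and choose any $j$ with $d_j<0$. Decompose $z-z'$, conformally to its signs, into cycles and into paths from vertices with $d>0$ to vertices with $d<0$.

As there are at most three vertices, $i$ is the only positive vertex or $j$ is the only negative one. In the first case all paths ending at $j$ start at $i$, and they carry $|d_j|\ge1$. In the second case all paths starting at $i$ end at $j$, and they carry $d_i\ge1$.

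Scaling these paths down gives a flow $w$ with $\partial w=\chi_i-\chi_j$ and with each $w_e$ between $0$ and $z_e-z'_e$. By convexity,

$$\varphi_e(z_e-w_e)+\varphi_e(z'_e+w_e)\le\varphi_e(z_e)+\varphi_e(z'_e).$$

Summing over $e$ gives (2.1). □

**Theorem 2.4.** MI-MCNF *is solvable in polynomial time when the continuous graph has no long cycle.*

**Proof.** Every block is an edge or a triangle. For each block $B$, choose a vector $\beta_B$ with sum zero and $\beta_{B,v}\equiv b(S_{B,v})\pmod 1$. Put $b'(v)=b(v)-\sum_{B\ni v}\beta_{B,v}$ for $v\in V$. By Lemma 2.2, the instance is infeasible if some $\beta_B$ does not exist or some $b'(v)$ is not an integer.

Otherwise define $f_B$ with $\beta=\beta_B$. By the same lemma, the problem is to minimize

$$\sum_{a\in A_I}c_ax_a+\sum_B f_B(y_B)\quad\text{subject to}\quad \partial x(v)+\sum_{B\ni v}y_{B,v}=b'(v)\quad\forall v\in V, \tag{2.2}$$

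where $x$ is an integer flow on $A_I$ within its bounds and $y$ is integer.

Create a node $(B,v)$ for each block $B$ and each $v\in B$. Let $y_{B,v}$ be the flow on a new arc from $v$ to $(B,v)$, with zero cost and with integer bounds wide enough for the domain of $f_B$. Then (2.2) is an M-convex submodular flow problem. Its function is the direct sum of the functions $f_B(-\,\cdot)$ and the indicator of the point $b'$. This function is M-convex by Lemma 2.3, since (2.1) is preserved by direct sums and by negating the argument.

Each $f_B$ is evaluated by a linear program. By total unimodularity, its values become integers when all costs are multiplied by their common denominator and by $D$. Every nontrivial cut of $B$ separates a single vertex from the rest. By the cut conditions for flow feasibility [1], the domain of $f_B$ therefore consists of the integer vectors of sum zero in a box. So we can find a point of it, or conclude that the instance is infeasible. □

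### 2.2. Removing long cycles by guessing breakpoints

It does not suffice to fix the flow on $\delta(H)$ edges that meet all long cycles, because their values need not be breakpoints. The next lemma shows that suitable edges can be found outside any given forest, at the price of a factor of two.

**Lemma 2.5.** *For every forest $F$ in $H$ there is a set $Z'$ of at most $2\delta(H)$ edges, disjoint from $F$, such that $H-Z'$ has no long cycle.*

**Proof.** Extend $F$ to a maximal forest. The number $\rho$ of edges outside $F$ is then the cycle rank of $H$. Let $Z$ attain $\delta(H)$, and let $\tau$ be the number of triangles of $H-Z$. These triangles are blocks of $H-Z$, so they are edge-disjoint and $H-Z$ has cycle rank $\tau$. Hence $\rho\le\tau+\delta(H)$.

Each of these triangles has an edge outside $F$. Call a triangle *good* if it has exactly one, and let $\tau_1$ be the number of good triangles. Then $\rho\ge\tau_1+2(\tau-\tau_1)$. Let $Z'$ consist of the edges outside $F$ that lie in no good triangle. We have

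$$|Z'|=\rho-\tau_1\le2(\rho-\tau)\le2\delta(H).$$

The fundamental cycles of $H-Z'$ with respect to $F$ are the good triangles. As they are edge-disjoint, every cycle of $H-Z'$ is a union of good triangles, and hence is one of them. □

The algorithm enumerates all sets $Z'$ of at most $2\delta(H)$ edges for which $H-Z'$ has no long cycle, together with a breakpoint for each edge of $Z'$. It fixes those flows, adjusts the supplies, applies Theorem 2.4, and returns the best solution found. By Lemmas 2.1 and 2.5, one of the choices agrees with an optimal solution. The value $\delta(H)$ can itself be found by enumeration. This proves the following theorem.

**Theorem 2.6.** MI-MCNF *is solvable in time $(2m+1)^{2\delta(H)}N^{O(1)}$.*

## 3. Hard continuous graphs

### 3.1. Three NP-hard families

Hardness for half-integral supplies is due to [4]. We give a reduction because the classification depends on the exact shape of the continuous graph.

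**Theorem 3.1.** *Deciding feasibility is NP-hard on the continuous graphs $W_t$, $t\ge1$, and also on the continuous graphs $tC_4$, $t\ge1$. This holds with unit arcs and half-integral supplies.*

**Proof.** Satisfiability is NP-hard when each variable occurs at most three times [15]. After removing pure literals and renaming, each variable occurs at most twice positively and at most once negatively.

Create a node of supply $-1$ for each clause, and a root $r$ whose supply is the number of clauses. For each variable create nodes $p,p'$ of supply $1/2$, a node $q$ of supply $-1$, and continuous unit arcs

$$(r,p),\quad(r,p'),\quad(p,q),\quad(p',q),$$

with flows $f,f',g,g'$. Integer unit arcs lead from $p$ and $p'$ to the clauses of the first and second positive occurrence, and from $q$ to the clause of the negative occurrence. Denote their flows by $y,y',w$, taken as zero for an absent arc. The balance constraints at $p,p',q$ are

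$$f=y+g-\tfrac12,\qquad f'=y'+g'-\tfrac12,\qquad g+g'=1+w.$$

If $w=1$ then $g=g'=1$, and $f,f'\le1$ forces $y=y'=0$. Thus no variable serves both a positive and a negative occurrence. Since every clause receives a unit, a feasible flow yields a satisfying assignment.

Conversely, given a satisfying assignment, let each clause draw its unit from one true literal. If $w=1$, take $g=g'=1$ and $f=f'=1/2$. If $w=0$, take $g=g'=1/2$, $f=y$ and $f'=y'$. In both cases $f+f'=y+y'+w$, so the root is balanced.

The continuous graph is a windmill. To obtain disjoint four-cycles, give each variable its own copy of $r$, with supply zero and two integer unit arcs from $r$. The argument is unchanged, since $f+f'\in\{0,1,2\}$ in the flow just constructed. □

The next result is essentially the hardness theorem of [7]. The short reduction below also gives unit capacities.

**Theorem 3.2.** MI-MCNF *is NP-hard on the continuous graphs $K_{2,t}$, $t\ge1$, even with unit arcs.*

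**Proof.** Take a knapsack instance [6] with profits $p_i$, positive sizes $a_i$ scaled to sum to $1$, and capacity $Q\in[0,1]$. Create a node $i$ of supply $a_i$ for each item, a node $s$ of supply $-Q$, and a node $s'$ of supply $Q-1$. Add continuous unit arcs $(i,s)$ and $(s',i)$ of zero cost, and an integer unit arc $(i,s')$ of cost $p_i$ with flow $y_i$.

The balance at $i$ allows exactly the values $[a_i,1]$ on $(i,s)$ if $y_i=0$, and $[0,a_i]$ if $y_i=1$. The upper ends of these intervals sum to at least $1\ge Q$. So $s$ can be balanced if and only if $\sum_{i:y_i=0}a_i\le Q$. The balance at $s'$ follows from the others. Minimizing $\sum_ip_iy_i$ therefore solves the knapsack instance. □

### 3.2. The dependence on $\delta$

**Theorem 3.3.** *Unless* ETH *fails, there is no computable function $h$ for which feasibility of* MI-MCNF *can be decided in time $h(\delta)N^{o(\delta)}$. This holds even with unit arcs and a continuous graph consisting of $\delta$ disjoint cycles.*

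**Proof.** Under ETH, one cannot decide in time $h(k)n^{o(k)}$ whether a graph on $\{1,\dots,n\}$ has a dominating set of size at most $k$ [3]. Given such a graph, with $n\ge2$, build $k$ directed cycles of continuous unit arcs.

Each cycle has nodes $(w,j)$, for $1\le w\le n$ and $1\le j\le2n$, in lexicographic order. Each of these nodes has supply $\varepsilon=1/(2n)$. Add nodes $q_1,\dots,q_n$ of supply $-1$ and a sink of supply $-(k-1)n$. Every node $(w,2i)$ has an integer unit arc to the sink. It also has an integer unit arc to $q_w$ if $i$ equals or is adjacent to $w$.

Along a cycle, the flow rises by $\varepsilon$ at each node and falls by the integer amount that the node emits. This amount is $0$ or $1$, and the cycle emits $n$ units in total. The flow lies in $[1-\varepsilon,1]$ just before an emitting node and in $[0,\varepsilon]$ just after it. If consecutive emitting nodes are $\ell$ steps apart, then $1-2\varepsilon\le(\ell-1)\varepsilon\le1$, so $|\ell-2n|\le1$. Only even positions can emit, and hence $\ell=2n$.

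Thus each cycle selects one $i$ and emits exactly at the nodes $(w,2i)$, $1\le w\le n$. Every selection is attainable, by letting the flow be $0$ after each emitting node. The nodes $q_w$ can all be served if and only if the selected vertices form a dominating set. Finally, $\delta(H)=k$. □

## 4. The dichotomy

We now describe the graphs that exclude the hard families as minors. Two known results are used.

The first is the Erdős–Pósa property of long cycles [2]. For every $t$ there is a $k_0(t)$ such that a graph without $t$ vertex-disjoint long cycles has a set of at most $k_0(t)$ vertices meeting all long cycles.

The second is that a family of subtrees of a tree, without $t$ pairwise disjoint members, is met by some $t-1$ nodes. We apply this to tree decompositions in the manner of [13].

**Lemma 4.1.** *If $H$ has no $tC_4$ minor and no $W_t$ minor, then there is a vertex set $X$ with $|X|\le3t\,k_0(t)$ and the following properties. The graph $H-X$ has no long cycle, and each $x\in X$ has at most two neighbors in each component of $H-X$.*

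**Proof.** We start with an observation. If a vertex $x$ has three neighbors in a connected subgraph $K$ not containing $x$, then there is a long cycle through $x$ with all its other vertices in $K$. Indeed, two of the three neighbors are nonadjacent in a spanning tree of $K$.

Let $X_0$ meet all long cycles, with $|X_0|\le k_0(t)$, and put $H_0=H-X_0$. The blocks of $H_0$ have at most three vertices, so $H_0$ has a tree decomposition with bags of size at most three.

Fix $x\in X_0$ and consider the connected subgraphs of $H_0$ that contain three neighbors of $x$. By the observation, $t$ disjoint ones would give a $W_t$ minor. The bags meeting such a subgraph form a subtree, and disjoint subtrees come from disjoint subgraphs. Hence some $t-1$ bags meet all these subgraphs.

Let $X$ consist of $X_0$ and the vertices of these bags, over all $x\in X_0$. It has the stated size, and the claim about neighbors holds for $x\in X_0$ by construction. For $x\in X\setminus X_0$, three neighbors in one component of $H-X$ would give a long cycle in $H_0$. □

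**Lemma 4.2.** *For every $t$ there is a $k$ such that the following holds for all $H$ with no $tC_4$ minor and no $W_t$ minor.*

*(a) If $H$ has no $\Theta_t$ minor, then there are a vertex set $X$ and an edge set $Z$, each of size at most $k$, such that every edge in a large block of $H-Z$ has exactly one end in $X$.*

*(b) If $H$ has no $K_{2,t}$ minor, then $\delta(H)\le k$.*

**Proof.** (a) Take $X$ from Lemma 4.1. A *petal* is a path $P$ in $H-X$ whose two ends are adjacent to $x\in X$ and $x'\in X$ respectively, where either

- $x\ne x'$ and $P$ has at least two vertices, or
- $x=x'$ and $P$ has at least three vertices.

Petals with the same pair $x,x'$ in $t$ different components of $H-X$ give a $\Theta_t$ or $W_t$ minor. So at most $t|X|^2$ components contain a petal. Let $Z$ consist of the edges inside $X$ and the edges joining $X$ to these components. By Lemma 4.1, $|Z|\le|X|^2+2t|X|^3$.

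Suppose that an edge $uv$ of $H-X$ lies in a large block $B$ of $H-Z$. Let $K$ be its component in $H-X$. Then $K$ contains no petal, for otherwise $K$ would be a component of $H-Z$ and has no long cycle.

If $uv$ lies on a long cycle of $B$, that cycle meets $X$. Its maximal subpath that contains $uv$ and avoids $X$ is a petal in $K$, a contradiction.

So $uv$ lies on no long cycle of $B$, and therefore lies on a triangle $uvw$. Since $B$ is 2-connected and has a fourth vertex, two vertices of this triangle are joined by a path with nonempty interior outside the triangle. This path must have the form $uw'v$, as any other would put $uv$ on a long cycle. The four-cycle $uwvw'$ meets $X$, and by symmetry we may assume that $w'\in X$. If $w\in X$, then $uv$ is a petal. If $w\notin X$, then $uwv$ is a petal. Both cases are contradictions, which proves (a).

(b) Since $K_{2,t}$ is a minor of $\Theta_t$, part (a) applies. It shows that every long cycle of $H-Z$ contains two vertices of $X$. As there is no $K_{2,t}$ minor, at most $t|X|^2$ components of $H-X$ are adjacent to two distinct vertices of $X$. Add to $Z$ the at most $2t|X|^3$ edges joining these components to $X$. Now no path of $H-Z$ joins two vertices of $X$, so $H-Z$ has no long cycle. □

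**Theorem 4.3.** *For a minor-closed class $\mathcal H$, the following are equivalent:*

*(i) $\delta$ is bounded on $\mathcal H$;*

*(ii) for some $t$, none of $tC_4$, $W_t$, $K_{2,t}$ belongs to $\mathcal H$.*

*If these conditions hold,* MI-MCNF *with continuous graph in $\mathcal H$ is solvable in polynomial time. Otherwise it is NP-hard, even with unit arcs.*

**Proof.** Each of the three graphs has at least $\lfloor t/2\rfloor$ edge-disjoint four-cycles, so (i) implies (ii). Lemma 4.2(b) gives the converse, and Theorem 2.6 gives the algorithm. If (ii) fails, then $\mathcal H$ contains infinitely many members of one of the three families. Being minor-closed, it contains that whole family, and Theorem 3.1 or 3.2 applies. □

## 5. Fixed denominators

The reduction for $K_{2,t}$ uses large denominators. We show that this is unavoidable unless P = NP. We also show that subdividing each path of $K_{2,t}$ once creates a different difficulty.

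### 5.1. The graphs $\Theta_t$ encode exact matching

In *minimum cost exact bipartite matching* we are given a bipartite graph with sides of equal size and nonnegative integer edge costs $p_e$, a set of red edges, and an integer $R$. We seek a cheapest perfect matching with exactly $R$ red edges. The version without costs is due to Papadimitriou and Yannakakis [12], and randomized algebraic methods [10] handle costs encoded in unary. For costs encoded in binary we know of no polynomial algorithm, even a randomized one; see [5].

**Theorem 5.1.** *Minimum cost exact bipartite matching reduces in polynomial time to* MI-MCNF *on the continuous graphs $\Theta_t$, with unit arcs and half-integral supplies.*

**Proof.** Give the left vertices supply $1$ and the right vertices supply $-1$. Add nodes $s,s'$ with supplies $-R/2$ and $R/2$, and put $M=1+\sum_ep_e$. An edge $e=ij$ that is not red becomes an integer unit arc $(i,j)$ of cost $p_e$.

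For a red edge $e=ij$, create nodes $u,v$ with supplies $1/2$ and $-1/2$. Add integer unit arcs $(i,u)$ and $(v,j)$, with costs $p_e-M$ and $-M$ and flows $y_e$ and $y'_e$. Add continuous unit arcs $(u,s)$, $(u,v)$ and $(s',v)$ of zero cost. Let $f_e$ be the flow on $(u,s)$ and $g_e$ the flow on $(s',v)$.

The flow on $(u,v)$ equals both $y_e+\frac12-f_e$ and $y'_e+\frac12-g_e$. If $y_e=y'_e=1$, then $f_e,g_e\ge\frac12$. If $y_e\ne y'_e$, then $|f_e-g_e|=1$. In all cases

$$2(f_e+g_e)\ge y_e+y'_e+|y_e-y'_e|.$$

The balance at $s$ and $s'$ gives $\sum_e(f_e+g_e)=R$. Hence $\sum_e(y_e+y'_e)\le2R$, and equality forces $y=y'$.

In the case of equality, the flow describes a perfect matching with exactly $R$ red edges. Its cost is that of the matching minus $2RM$, which is less than $M-2RM$. Every other feasible flow costs at least $M-2RM$. Finally, each perfect matching with $R$ red edges extends to a feasible flow by taking $f_e=g_e=y_e/2$. So an optimal flow reveals whether such a matching exists, and gives a cheapest one if it does. □

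### 5.2. The polynomial cases

**Theorem 5.2.** *Fix $k$ and $D$.* MI-MCNF *is solvable in polynomial time on instances of denominator $D$ whose continuous graph has sets $X,Z$ of size at most $k$ as in Lemma 4.2(a).*

**Proof.** Find $X$ and $Z$ by enumeration. By reversing arcs and shifting variables we may assume the following. Every continuous arc has lower bound $0$, continuous arcs on the same edge have the same direction, and the arcs in large blocks of $H-Z$ point toward $X$. The denominator is still $D$.

We generate polynomially many instances whose continuous graphs have no long cycle. Each feasible solution of a generated instance translates into an original solution of the same cost, up to a known constant. One of these instances contains an original optimum. Theorem 2.4 then completes the proof.

*Step 1: choosing an optimum.* Number the continuous arcs $a=1,2,\dots$, let $D_c$ be a common denominator of the costs, and put $\tilde c_a=c_a+2^{-a}/D_c$. Every cycle of continuous arcs, traversed in either direction, has nonzero signed $\tilde c$-cost. Its sign is that of the $c$-cost whenever the latter is nonzero.

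Keep the integer part of an optimal solution, and complete it by a basic continuous flow of minimum $\tilde c$-cost. The continuous part of the result $x^*$ has no negative residual cycle for $c$, so $x^*$ is optimal. Its values are multiples of $1/D$.

*Step 2: guessing the order in which arcs fill.* A *list* is a sequence of continuous arcs with a common tail, together with a residue $\beta\in\{0,1/D,\dots,(D-1)/D\}$. It is *correct* if the total flow of $x^*$ on it is congruent to $\beta$ modulo $1$, and $x^*$ uses an arc of the list only when all earlier arcs are saturated. We partition the arcs of $Z$ and of the large blocks of $H-Z$ into correct lists, using polynomially many guesses.

The arcs on a single edge, sorted by $\tilde c$, form a correct list for one of the $D$ residues. Make this guess for each edge of $Z$.

A large block of $H-Z$ contains two vertices of $X$, and two blocks share at most one vertex. So there are at most $k^2$ large blocks. Let $B$ be one of them, with sides $X_B\subseteq X$ and $Y_B$. The restriction of $x^*$ to $B$ has minimum $\tilde c$-cost for its own net outflows. By network flow duality [1], there are a spanning tree $T$ of arcs of $B$ and potentials $\pi$ such that the reduced cost

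$$\tilde c_a-\pi_{\mathrm{tail}(a)}+\pi_{\mathrm{head}(a)}$$

vanishes on $T$, arcs of negative reduced cost are saturated, and arcs of positive reduced cost are empty. By the choice of $\tilde c$, no arc of $B$ outside $T$ has reduced cost zero.

We have $\sum_{v\in Y_B}(\deg_T(v)-1)=|X_B|-1$. Deleting the leaves of $T$ that lie in $Y_B$ therefore leaves a subtree with at most $k-1$ vertices of $Y_B$ and at most $2k-2$ arcs. Guess this subtree. It determines $\pi$ on $X_B$ up to an additive constant. Treat the at most $k^2$ edges of $B$ at its $Y_B$-vertices like the edges of $Z$.

Every other $v\in Y_B$ has exactly one arc of reduced cost zero in $B$. Its arcs in $B$, sorted by $\tilde c_a+\pi_{\mathrm{head}(a)}$, therefore fill in order. The residue of this list needs no guess. The flows on $Z$ are known modulo $1$, so the argument of Lemma 2.2, applied in $H-Z$, determines it.

Each resulting list has a single head or has all its heads in $X$.

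*Step 3: replacing lists by integer arcs.* Lay the arcs of a list end to end, as intervals whose lengths are their capacities, to form an interval $[0,\Lambda]$. Discard the guess if $\Lambda<\beta$. If the list is correct, $x^*$ fills $[0,\beta+j]$ for some integer $j\ge0$.

Fix the flow corresponding to $[0,\beta]$, and adjust the supplies. Call the intervals $[\beta+j-1,\beta+j]\subseteq[0,\Lambda]$, $j\ge1$, *parcels*. Filling a parcel sends one unit out of the tail, at a known cost. The parcels do not overlap, so filling any set of them respects all capacities.

The parcels inside a single arc are represented together by one integer arc, whose capacity is their number. At most $m$ parcels remain over all lists, since each contains a boundary between two arcs in its interior. A remaining parcel with a single head becomes an integer unit arc to that head, with the parcel's cost.

Every other parcel has a *type* $\sigma$, the vector of amounts that it delivers to the vertices of $X$. There are at most $(D+1)^k$ types. For each type, guess the number $n_\sigma\le m$ of its parcels that $x^*$ fills, and create a node of supply $-n_\sigma$. Each parcel of this type becomes an integer unit arc from its tail to that node, with the parcel's cost. Increase the supply of each $x\in X$ by $\sum_\sigma n_\sigma\sigma_x$.

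A feasible solution of the new instance fills exactly $n_\sigma$ parcels of type $\sigma$. These parcels deliver to $X$ precisely what was added to its supplies, so the solution translates into a feasible original solution. For the right guesses, $x^*$ arises in this way. The remaining continuous edges are those in blocks of $H-Z$ with at most three vertices, and they contain no long cycle. For fixed $k$ and $D$, the number of guesses is polynomial. □

**Theorem 5.3.** *Let $\mathcal H$ be minor-closed, and consider* MI-MCNF *with continuous graph in $\mathcal H$.*

*(a) If for some $t$ none of $tC_4$, $W_t$, $\Theta_t$ belongs to $\mathcal H$, the problem is polynomial for every fixed denominator.*

*(b) If $\mathcal H$ contains every $tC_4$ or every $W_t$, the problem is NP-hard for denominator $2$.*

*(c) In the remaining case, minimum cost exact bipartite matching reduces in polynomial time to the problem with denominator $2$.*

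**Proof.** Part (a) follows from Lemma 4.2(a) and Theorem 5.2, and part (b) from Theorem 3.1. In the remaining case $\mathcal H$ contains every $\Theta_t$, and Theorem 5.1 applies. □

We do not know whether the problems in case (c) reduce back to exact matching, or whether some of them are NP-hard for a fixed denominator.

**Corollary 5.4.** *For every fixed $D$,* BI-MCNF *with finite capacities is solvable in polynomial time when all supplies are multiples of $1/D$.*

**Proof.** For any integer flow, the least possible total excess is a multiple of $1/D$. So the capacity of $(s,s')$ in subsection 1.1 can be rounded down to such a multiple. Apply Theorem 5.2 with $X=\{s,s'\}$ and $Z=\{ss'\}$. □

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

[2] E. Birmelé, J.A. Bondy, B.A. Reed, The Erdős–Pósa property for long circuits, Combinatorica 27 (2007) 135–145.

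[3] J. Chen, X. Huang, I.A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, J. Comput. Syst. Sci. 72 (2006) 1346–1367.

[4] M. Conforti, M. Di Summa, F. Eisenbrand, L.A. Wolsey, Network formulations of mixed-integer programs, Math. Oper. Res. 34 (2009) 194–209.

[5] N. El Maalouly, Exact matching: algorithms and related problems, in: Proceedings of STACS, 2023.

[6] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.

[7] D.S. Hochbaum, A. Levin, X. Rao, Complexity, algorithms and applications of the integer network flow with fractional supplies problem, Oper. Res. Lett. 49 (2021) 559–564.

[8] S. Iwata, S. Moriguchi, K. Murota, A capacity scaling algorithm for M-convex submodular flow, Math. Program. 103 (2005) 181–202.

[9] S. Iwata, M. Shigeno, Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization, SIAM J. Optim. 13 (2002) 204–211.

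[10] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[11] K. Murota, Discrete Convex Analysis, SIAM, 2003.

[12] C.H. Papadimitriou, M. Yannakakis, The complexity of restricted spanning tree problems, J. ACM 29 (1982) 285–309.

[13] N. Robertson, P.D. Seymour, Graph minors. V. Excluding a planar graph, J. Comb. Theory, Ser. B 41 (1986) 92–114.

[14] A. Shioura, M-convex function minimization under L1-distance constraint, arXiv:1809.03126, 2018.

[15] C.A. Tovey, A simplified NP-complete satisfiability problem, Discrete Appl. Math. 8 (1984) 85–89.

[16] G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.
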